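# The Price of Norm Independent Step-Sizes for Deterministic and Randomized Proximal Methods in Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many oracle calls are lost when a method for linearly constrained separable convex optimization is not told the norm of the constraint matrix $A$. The method sees $A$ through matrix–vector products and the first objective through its proximal map, and it knows that $1\le\|A\|\le\kappa$. It is judged by the KKT residual, in the worst case over all dimensions.

We construct problems that one proximal step of length $1/\|A\|$ solves to a given tolerance, but on which every randomized method needs $\Omega(\log\log\kappa)$ proximal calls. This holds for any dimension-independent budget of products, and a deterministic secant rule attains the same order.

For deterministic methods with one proximal call and at most four products per round, we find the optimal residual after $N$ rounds up to absolute constants. Relative to $\|A\|$ times the distance to a solution, it is $\kappa^{1/(3^N-1)}$ up to $N_\kappa\approx\log_3\log\kappa$, and $1/(N-N_\kappa)$ afterwards. By comparison, the iterates of the norm independent golden ratio ADMM of Soe and Vetrivel, with the Euclidean metric and all other parameters fixed, can need $\Omega(\kappa^{2/3})$ iterations whatever the initial step-size.

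## 1 Introduction

This paper concerns the two-block convex problem

$$\min_{x\in\mathbb R^q,\ w\in\mathbb R^p}\ g(x)+f(w)\quad\text{subject to}\quad Ax+Bw=b, \tag{1.1}$$

with $g,f$ proper, closed and convex, $A\in\mathbb R^{m\times q}$, $B\in\mathbb R^{m\times p}$ and $b\in\mathbb R^m$. Linearized and golden ratio variants of ADMM solve (1.1) using the proximal map of $g$ and products with $A$ and $A^\top$. Their natural step-size is of order $1/\|A\|$, and norm independent rules try to find this scale while the method runs. We study how quickly any method can do so.

## 2 Preliminaries and assumptions

Vector norms are Euclidean, matrix norms are spectral, and $\iota_C$ is the indicator function of a set $C$. We measure accuracy by the square root of the pointwise residual measure of [1],

$$\operatorname{res}(x,w,y):=\Big(\|Ax+Bw-b\|^2+\operatorname{dist}^2(0,\partial g(x)+A^\top y)+\operatorname{dist}^2(0,\partial f(w)+B^\top y)\Big)^{1/2}.$$

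Its zeros are the saddle points of the Lagrangian of (1.1).

**Assumption 2.1.** A saddle point exists, and $f(w)+\frac\tau2\|Bw-v\|^2$ attains its minimum for all $v$ and all $\tau>0$.

We take the origin as the starting point and let $R$ be the infimum of $\|(x^\star,y^\star)\|$ over all saddle points. For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of problems, of all dimensions, that satisfy Assumption 2.1 and $1\le\|A\|\le\kappa$.

A *method* knows $f,B,b$, the dimensions and $\kappa$. It learns about $g$ and $A$ from two kinds of queries:

- a *proximal call* $(v,\tau)$ returns $x=\operatorname{prox}_{\tau g}(v)$ and $g(x)$;
- a *product* returns $Au$ or $A^\top u$ for a chosen vector $u$.

The queries and the output are arbitrary measurable functions of earlier answers and, for a randomized method, of a random seed. No span or boundedness condition is imposed.

A *round* consists of one proximal call and at most four products. Let $\rho_N(\kappa)$ be the infimum of those $\rho$ for which some deterministic $N$-round method guarantees $\operatorname{res}\le\rho\|A\|R$ on $\mathcal P(\kappa)$. We also set

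$$N_\kappa:=\lfloor\log_3(1+\log_4\kappa)\rfloor,$$

which is the largest integer $K\ge0$ with $4^{3^K-1}\le\kappa$.

For $z=(x,y)$, define

$$\mathcal Sz:=(A^\top y,-Ax),\qquad \mathcal Mz:=\partial g(x)\times\{b-Bw:\ -B^\top y\in\partial f(w)\}.$$

The map $\mathcal S$ is skew with norm $\|A\|$, the operator $\mathcal M$ is monotone, and every saddle point gives a zero of $\mathcal M+\mathcal S$. The resolvent $z=\mathcal J_\tau(\zeta)$ of $\tau\mathcal M$ at $\zeta=(v,v')$ costs one proximal call:

$$x=\operatorname{prox}_{\tau g}(v),\quad w\in\arg\min_w\Big\{f(w)+\langle v',Bw\rangle+\tfrac\tau2\|Bw-b\|^2\Big\},\quad y=v'+\tau(Bw-b).$$

We call $r:=(\zeta-z)/\tau+\mathcal Sz\in(\mathcal M+\mathcal S)z$ the *certificate* of this triple. The optimality conditions and the inequality $\langle r,z-z^\star\rangle\ge0$ give

$$\operatorname{res}(x,w,y)\le\|r\|,\qquad -\langle r,z\rangle\le R\|r\|. \tag{2.1}$$

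A *probe* with step $\tau$ computes $z=\mathcal J_\tau(0)$, its certificate, and the secant estimate $\ell:=\|\mathcal Sz\|/\|z\|\le\|A\|$. We set $\ell:=0$ if $z=0$.

**Lemma 2.1.** Every probe satisfies $\|r\|\le(1/\tau+\tau\ell^2)R$. In particular, $\tau=1/\|A\|$ gives $\|r\|\le2\|A\|R$.

*Proof.* Since $\mathcal Sz\perp z$, we have $-\langle r,z\rangle=\|z\|^2/\tau$ and $\|r\|^2=(1/\tau+\tau\ell^2)\|z\|^2/\tau$. Now apply (2.1). ∎

## 3 Literature review

The golden ratio proximal ADMM of Chen, Gu and Yang [2], which builds on [3, 4], needs $\|A\|$ to set its steps. Soe and Vetrivel [1], extending [5], replace the norm by the secant ratios $\|A(x_k-x_{k-1})\|/\|x_k-x_{k-1}\|$. One of their rules can also increase a poor initial step. They prove convergence and a best-iterate residual of order $N^{-1/2}$, with a constant that depends on the initial step and on an unquantified starting index. Other norm-free schemes use a linesearch [6] or further local estimates [7]. The order $N^{-1/2}$ cannot be improved for the last iterate or the ergodic average of classical ADMM [8].

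When the norm is known, anchoring gives a residual of order $\|A\|R/N$, and this order is optimal; see [9, 10, 11]. Lee and Kim [12] combine an anchored extragradient method with backtracking, and a composite form of their iteration appears in [13]. On $\mathcal P(\kappa)$, backtracking may spend order $\log\kappa$ trials.

Bisection on the logarithm of the step-size is a known source of doubly logarithmic upper bounds [14]. Lower bounds on the price of adaptivity are known for stochastic optimization [15, 16], and [17] gives an obstruction for exact gradient oracles, based on functions that look affine at all queried points. These results do not concern exact proximal calls, whose steps can be arbitrarily long. In our setting a method can also run the power method from a random vector [18]. This leads to the following question.

> How much must any method, deterministic or randomized, pay for not knowing $\|A\|$?

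Our contributions are as follows.

- In Section 4 we determine $\rho_N(\kappa)$ for all $N$ and $\kappa$, up to absolute constants. The optimal rule divides a safety factor by the largest secant estimate, as in [1], but takes the cube root of that factor after every probe.
- In Section 5 we prove that randomized methods need $\Omega(\log\log\kappa)$ proximal calls in sufficiently high dimension. This holds even if the tolerance is given in advance and one tuned step would reach it.
- In Section 6 we show that the iterates of the algorithms in [1], with the Euclidean metric, pay at least order $\kappa^{2/3}$.

Several tools come from earlier work. Resisting oracles and maxima of affine functions go back to Nemirovski and Yudin [19]. Random directions on a bounded domain were used against proximal oracles by Woodworth and Srebro [20]. Hiding a spike from adaptive products in a Gaussian matrix is due to Simchowitz, El Alaoui and Recht [21]. The new ingredient is the nested family of Section 4.1, in which each level conceals either a more distant solution or a larger singular value.

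## 4 Main results

We begin with the method that gives the upper bounds. Its second step is the anchored iteration of [12, 13], whose short analysis we include.

**Algorithm 1** (secant search followed by anchoring).

*Input:* $0<\hat L_0\le\|A\|$, $\nu\ge1$ and an integer $K\ge1$.

**Step 1** (Search). For $k=1,\dots,K$, probe with
$$\tau_k=\nu^{-3^{K-k}}/\hat L_{k-1},$$
and set $\hat L_k=\max\{\hat L_{k-1},\ell_k\}$, where $\ell_k$ is the secant estimate.

**Step 2** (Iterate). Set $\tau=1/\hat L_K$, $k=0$ and $z_0=r_0=0$. In each further round, compute
$$\tilde z=\tfrac k{k+1}(z_k-\tau r_k),\qquad z=\mathcal J_\tau\big(\tfrac k{k+1}z_k-\tau\mathcal S\tilde z\big),$$
and the certificate $r$. If $\tau\|\mathcal S(z-\tilde z)\|\le\|z-\tilde z\|$, accept $(z_{k+1},r_{k+1})=(z,r)$ and increase $k$. Otherwise halve $\tau$.

*Output:* the computed triple with the shortest certificate.

**Lemma 4.1.** If $\hat L_K\le\nu^{3^K-1}\hat L_0$, then some probe of Step 1 has $\|r\|\le2\nu\hat L_KR$.

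*Proof.* Put $\gamma_k=\hat L_K/\hat L_k$ and $\Gamma_k=\nu^{3^{K-k}-1}$. Then $\gamma_0\le\Gamma_0$, $\gamma_K=\Gamma_K=1$ and $\Gamma_{k-1}=\nu^2\Gamma_k^3$. The first $k\ge1$ with $\gamma_k\ge\Gamma_k$ satisfies
$$\Gamma_k\le\gamma_k\le\gamma_{k-1}\le\Gamma_{k-1}.$$
For this probe, $\tau_k\hat L_K=\gamma_{k-1}/(\nu\Gamma_k)$ and $\ell_k\le\hat L_K/\gamma_k$. Lemma 2.1 gives
$$\|r\|\le\Big(\frac{\nu\Gamma_k}{\gamma_{k-1}}+\frac{\gamma_{k-1}}{\nu\Gamma_k\gamma_k^2}\Big)\hat L_KR\le2\nu\hat L_KR.\qquad∎$$

**Lemma 4.2.** Suppose a certificate of norm at most $8\hat L_KR$ is available after Step 1. After $n\ge0$ rounds of Step 2, the shortest certificate has norm at most $20\|A\|R/(n+1)$.

*Proof.* We first show that $V_k:=\frac\tau2k^2\|r_k\|^2+k\langle r_k,z_k\rangle$ stays nonpositive. It starts at zero, and halving $\tau$ does not increase it.

For an accepted round, put $h=(\frac k{k+1}z_k-z)/\tau$. Then
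$$k(z-z_k)=-z-(k+1)\tau h,\qquad (k+1)(z-z_k)=-z_k-(k+1)\tau h.$$
Hence the monotonicity inequality $k(k+1)\langle r-r_k,z-z_k\rangle\ge0$ reads
$$(k+1)\langle r,z\rangle-k\langle r_k,z_k\rangle\le-\tau(k+1)\langle(k+1)r-kr_k,h\rangle.$$
The acceptance test says $\|(k+1)(r-h)\|\le\|kr_k-(k+1)h\|$, that is,
$$(k+1)^2\|r\|^2-k^2\|r_k\|^2\le2(k+1)\langle(k+1)r-kr_k,h\rangle.$$
Adding $\tau/2$ times this inequality to the previous one gives $V_{k+1}\le V_k$. By (2.1), it follows that $k\|r_k\|\le2R/\tau$.

Suppose that $k$ rounds were accepted and $j=n-k$ were rejected. A rejection requires $\tau\|A\|>1$, so the current step satisfies $1/\tau=2^j\hat L_K\le2\|A\|$. The norm $e$ of the shortest certificate therefore satisfies
$$ke\le4\|A\|R,\qquad (j+1)e\le 2^j\cdot8\hat L_KR\le16\|A\|R.$$
Adding these bounds proves the claim. ∎

### 4.1 A family of hard problems

The family has $n\ge0$ *levels*, each of *primal* or *dual* type. Its data are two orthonormal systems $(e_k)_{k=1}^n$ and $(\tilde e_k)_{k=1}^n$ in $\mathbb R^d$, real numbers $c_k$, and positive numbers $\delta_k,L_k,R_k$. Starting from $s_0=0$ and $J_0=(-\delta_0,\delta_0)$, define:

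| type of level $k$ | $a_k$ | $s_k$ | interval $J_k$ |
|---|---|---|---|
| primal | $3\delta_k/R_k$ | $s_{k-1}$ | $(c_k-3\delta_k,\ c_k-\delta_k)$ |
| dual | $L_kR_k/4$ | $s_{k-1}-4a_ke_k$ | $(c_k+\delta_k,\ c_k+3\delta_k)$ |

We require $L_0=1$ and, for $1\le k\le n$,

$$L_k\ge L_{k-1},\qquad R_k\ge2R_{k-1},\qquad c_k\in J_{k-1},\qquad J_k\subseteq J_{k-1}. \tag{4.1}$$

In particular, $(\delta_k)$ is nonincreasing. Let $\bar c_k$ be the midpoint of $J_k$, and put $c_{n+1}=\bar c_n$.

Let $C$ be a matrix with $Ce_k=C^\top\tilde e_k=0$ for all $k$. Let $\eta$ be orthogonal to all $\tilde e_k$, with $\|\eta\|\le R_n$. Define

$$h_k(x)=c_k+\langle s_{k-1}-a_ke_k,x\rangle\quad(k\le n),\qquad h_{n+1}(x)=c_{n+1}+\langle s_n-C^\top\eta,x\rangle,$$

$$H_k=\max_{j\le k}h_j,\qquad H=H_{n+1},\qquad A^\circ=C+\sum_{k\text{ dual}}L_k\tilde e_ke_k^\top.$$

The *basic problem* is (1.1) with $g=H$, $A=A^\circ$, $f=\iota_{\{0\}}$, $B=-I$ and $b=0$. Its residual is infinite unless $w=0$, in which case we denote it by $\operatorname{res}^\circ(x,y)$.

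**Lemma 4.3.**

(a) The basic problem has a saddle point with $z^\circ=(x^\circ,y^\circ)$ satisfying $\|z^\circ\|\le2R_n$.

(b) If $\operatorname{res}^\circ(x,y)\le\delta_n/(2R_n)$, then $h_{n+1}(x)=H(x)$. Moreover, $\|C^\top(y-\lambda\eta)\|\le\operatorname{res}^\circ(x,y)$ for some $\lambda\in[2/3,1]$.

*Proof.* (a) Take
$$x^\circ=\sum_{k\text{ primal}}R_ke_k,\qquad y^\circ=\eta+\sum_{k\text{ dual}}R_k\tilde e_k.$$
Then $A^\circ x^\circ=0$ and $\nabla h_{n+1}=-A^{\circ\top}y^\circ$. For $k\le n$, we have $h_k(x^\circ)\le\inf J_k<c_{n+1}=h_{n+1}(x^\circ)$, so the residual vanishes. Finally, $\|z^\circ\|^2\le\frac73R_n^2$.

(b) For a dual level $k$,
$$h_{n+1}(x)-h_k(x)=c_{n+1}-c_k-\Big\langle\eta+\tfrac34R_k\tilde e_k+\sum_{j>k,\ j\text{ dual}}R_j\tilde e_j,\ A^\circ x\Big\rangle>\delta_k-2R_n\|A^\circ x\|\ge0.$$
Thus no dual piece is active at $x$.

Write the shortest element of $\partial H(x)+A^{\circ\top}y$ as $r=\sum_k\lambda_k\nabla h_k+A^{\circ\top}y$, with convex weights supported on the active pieces. For a primal level $k$, we have $\langle e_k,r\rangle=-\lambda_ka_k$. Therefore
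$$\sum_{k\text{ primal}}\lambda_k\le\|r\|\sum_{k=1}^n\frac{R_k}{3\delta_k}\le\|r\|\,\frac{2R_n}{3\delta_n}\le\frac13,$$
and $\lambda:=\lambda_{n+1}\ge2/3$. The component of $r$ orthogonal to all $e_k$ is $C^\top(y-\lambda\eta)$. ∎

We say that $x$ is *settled at level $k$* if
$$H_k(x)-\langle s_k,x\rangle\ge\sup J_k.$$
Since $H_k\ge h_k$, this holds whenever

$$a_k\langle e_k,x\rangle\le\delta_k\ \text{ and $k$ is primal},\qquad\text{or}\qquad a_k\langle e_k,x\rangle\ge\delta_k\ \text{ and $k$ is dual}. \tag{4.2}$$

Suppose that $x$ is settled at level $k$ and is orthogonal to $C^\top\eta$ and to all $e_j$ with $j>k$. Then

$$h_j(x)=c_j+\langle s_k,x\rangle<H_k(x)\qquad(j>k), \tag{4.3}$$

so $H(x)=H_k(x)$. Because $H\ge H_k$ everywhere, such a point minimizes $H+\phi$ whenever it minimizes $H_k+\phi$, for any function $\phi$. Informally, a short step cannot see past a primal level, and a long step cannot see past a dual level.

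To *close* a family with $K$ levels means to append a primal level $n=K+1$ with
$$c_n=\bar c_K,\qquad\delta_n=\delta_K/3,\qquad R_n=2R_K,\qquad L_n=L_K,$$
and to take $\eta=0$. In a closed family, $h_n(x)-h_{n+1}(x)=2\delta_n-a_n\langle e_n,x\rangle$. Lemma 4.3 then gives $\|z^\circ\|\le4R_K$ and

$$\operatorname{res}^\circ(x,y)\le\frac{\delta_K}{12R_K}\quad\Longrightarrow\quad\langle e_{K+1},x\rangle\ge\tfrac43R_K. \tag{4.4}$$

### 4.2 The optimal rate of convergence

**Theorem 4.1.** For all $\kappa\ge1$ and $N\ge1$,

$$\frac{\kappa^{1/(3^N-1)}}{2000}\le\rho_N(\kappa)\le2\kappa^{1/(3^N-1)}\qquad\text{if }N\le N_\kappa,$$

$$\frac1{48(N-N_\kappa)}\le\rho_N(\kappa)\le\frac{20}{N-N_\kappa}\qquad\text{if }N>N_\kappa.$$

*Proof.* For the upper bounds, run Algorithm 1 with $\hat L_0=1$. If $N\le N_\kappa$, take $K=N$ and $\nu=\kappa^{1/(3^N-1)}$, and apply Lemma 4.1. Otherwise take $K=N_\kappa+1$ and $\nu=4$, and apply Lemmas 4.1 and 4.2.

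For the lower bounds, fix a deterministic method and let $d=10N+5$. Let $K\le N$ and $\nu\ge4$ satisfy $\nu^{3^K-1}\le\kappa$. Put
$$\omega_k=\nu^{3^{K-k}}/\sqrt{12}\qquad(0\le k\le K),$$
so that $\omega_k>1$ and $\omega_{k-1}=12\omega_k^3$. Take $R_0=1$, $\delta_0=\omega_0/12$, $\delta_k=\delta_{k-1}/3$, $c_k=\bar c_{k-1}$, $\tilde e_k=e_k$, and

$$(L_k,R_k)=\begin{cases}(L_{k-1},\ 2\omega_kR_{k-1}),&k\text{ primal},\\(\omega_k^2L_{k-1},\ 2R_{k-1}),&k\text{ dual}.\end{cases}$$

Conditions (4.1) hold. For either type, induction gives
$$12\delta_k=\omega_kL_kR_k^2,\qquad a_k=\tfrac12\omega_k^2L_{k-1}R_{k-1}.$$
In particular, $H_k$ does not depend on the type of level $k$. Also $L_K\le\prod_{k=1}^K\omega_k^2\le\nu^{3^K-1}\le\kappa$.

We construct the directions while the method runs. Fix a unit vector $e_0$. Call a unit vector *fresh* if it is orthogonal to $e_0$, to all directions already chosen, to all proximal answers already given, and to all vectors already submitted for products. The dimension leaves room for every fresh vector used below.

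At the $k$-th proximal call $(v,\tau)$, where $k\le K$, choose a fresh $e_k$. Return $x=\operatorname{prox}_{\tau H_k}(v)$ and $H_k(x)$. Only then fix the type of level $k$, choosing it so that (4.2) holds. During these $K$ rounds, answer products with the matrix $e_0e_0^\top+\sum L_je_je_j^\top$, summed over the dual levels created so far.

All later directions will be fresh. Hence these products agree with the final matrix, and by (4.3) the proximal answers agree with the final function. Let $(\hat x,\hat w,\hat y)$ denote the output. We may assume $\hat w=0$.

**Case 1:** $N\le N_\kappa$. Take $K=N$, $\nu=\kappa^{1/(3^N-1)}$ and $C=e_0e_0^\top$. Close the family with a fresh $e_{K+1}\perp\hat x$. Then $1\le\|A\|\le L_K$ and $R\le4R_K$. By (4.4),
$$\operatorname{res}>\frac{\delta_K}{12R_K}=\frac{\omega_KL_KR_K}{144}\ge\frac{\nu}{576\sqrt{12}}\|A\|R\ge\frac\nu{2000}\|A\|R.$$

**Case 2:** $N>N_\kappa$. Take $n=K=N_\kappa$, $\nu=4$ and $t=2(N-K)+1$. We append a standard tridiagonal chain:
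$$C=e_0e_0^\top+\frac{L_K}2\sum_{i=1}^{2t-1}(p_ip_{i+1}^\top+p_{i+1}p_i^\top),\qquad\eta=\frac{R_K}{\sqrt t}(p_2-p_4+\dots\pm p_{2t}).$$
Here the $p_i$ are orthonormal, so $C\eta=L_KR_Kp_1/(2\sqrt t)$.

Choose a fresh $p_1$ after round $K$. This determines $H$, and all remaining proximal calls are answered truthfully. We may assume that exactly $2t-2$ products remain. When the $i$-th of them has been submitted, choose a fresh $p_{i+1}$. The answer involves no later chain vector. Finally choose a fresh $p_{2t}\perp\hat y$.

The unit vector $\xi=t^{-1/2}(p_1-p_3+\dots\pm p_{2t-1})$ has $C\xi$ parallel to $p_{2t}$. Thus, for $\lambda\ge2/3$,
$$\|C(\hat y-\lambda\eta)\|\ge\lambda\langle\xi,C\eta\rangle\ge\frac{L_KR_K}{3t}.$$
Lemma 4.3(b) now gives
$$\operatorname{res}\ge\min\Big\{\frac{\delta_K}{2R_K},\frac{L_KR_K}{3t}\Big\}\ge\frac{L_KR_K}{24(N-K)}.$$
Since $1\le\|A\|\le L_K$ and $R\le2R_K$, the proof is complete. ∎

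**Remark 4.1.** For $0<\vartheta\le1/100$, the optimal deterministic number of rounds for reaching $\operatorname{res}\le\vartheta\|A\|R$ is therefore $N_\kappa+\Theta(1/\vartheta)$. For an absolute tolerance $\varepsilon$, Algorithm 1 produces a certificate of norm at most $\varepsilon$ within $N_\kappa+1+20\|A\|R/\varepsilon$ rounds, without knowing $R$.

**Remark 4.2.** The lower bounds did not use the form of the proximal term. They remain valid if each call minimizes $g+\phi$ for a proper, closed, strongly convex $\phi$ chosen by the method. This covers variable positive definite proximal matrices.

## 5 A lower bound for randomized methods

The adversary above relies on determinism, since a random product exposes the hidden directions. It also relies on the absence of a prescribed absolute tolerance, which would give the method information about scale. We now remove both restrictions for Euclidean proximal calls.

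**Theorem 5.1.** Let $\kappa\ge1400^5$ and $K=\lfloor\log_5\log_{1400}\kappa\rfloor$. Fix $\varepsilon,\varsigma>0$ and positive integers $N,M$. For every sufficiently large $d$, there is a probability distribution on problems in $\mathcal P(\kappa)$, with $p=q=m=d$, that has the following properties.

(a) Each problem has $f=\frac12\|\cdot\|^2$, $B=-I$, $b=0$, a $1$-strongly convex $g$, and $\|A\|R\le\varepsilon/2$. Thus one probe with $\tau=1/\|A\|$ gives $\operatorname{res}\le\varepsilon$.

(b) Every randomized method with at most $N$ proximal calls and $M$ products satisfies
$$\mathbb P(\operatorname{res}\le\varepsilon)\le2^{-K}\sum_{i<N}\binom Ki+\varsigma,$$
even if it knows $\varepsilon$ and the distribution.

For $N\le K/2$, the binomial term is at most $1/2$. Together with Remark 4.1, this gives the following consequence.

**Corollary 5.1.** Consider the problems in $\mathcal P(\kappa)$ with $\|A\|R\le\varepsilon/2$. The least dimension-independent query budget with which a randomized method reaches $\operatorname{res}\le\varepsilon$ on each of them, with probability at least $2/3$, is $\Theta(\log\log\kappa)$ as $\kappa\to\infty$.

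**Remark 5.1.** The dimension must grow with $M$, because $O(\log d)$ products from a random start estimate $\|A\|$ within a constant factor with high probability [18].

### 5.1 The random problem

Choose the types of levels $1,\dots,K$ by independent fair coin tosses. Put
$$\omega_k=1400^{5^{K-k}}/7,$$
so that $\omega_K=200$ and $\omega_{k-1}=2401\,\omega_k^5$. Let $\delta_0=\varepsilon^2$, $R_k=\delta_k/(\varepsilon\omega_k)$, $L_k=\varepsilon^2/\delta_k$, and

$$(c_k,\delta_k)=\begin{cases}(\bar c_{k-1}-\delta_{k-1}/2,\ \ \delta_{k-1}/6),&k\text{ primal},\\(\bar c_{k-1},\ \ 2\delta_{k-1}\omega_k/\omega_{k-1}),&k\text{ dual}.\end{cases}$$

In both cases $2\omega_k/\omega_{k-1}\le\delta_k/\delta_{k-1}\le1/6$, and (4.1) follows. Moreover,
$$L_KR_K=\varepsilon/200,\qquad L_K\le\omega_0/\omega_K\le\kappa/1400.$$

Given the earlier levels, write $(c,\delta,a)$ for the dual values at level $k$ and $(c',\delta',a')$ for the primal values. Then $a=\varepsilon/(4\omega_k)$ and $a'=3\varepsilon\omega_k$, so

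$$c-\delta>c'-\delta',\qquad\Delta:=\frac{\delta'}{a'^2}-\frac\delta{a^2}=\frac{\delta_{k-1}}{\varepsilon^2\omega_k^2}\Big(\frac1{54}-\frac{32}{2401}\Big)>0. \tag{5.1}$$

Close the family and take $C=0$. Let $(e_k)$ and $(\tilde e_k)$ be uniformly distributed orthonormal systems. Let $W\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. The two systems, $W$ and the types are mutually independent.

For a radius $D>3\varepsilon$, to be fixed in Lemma 5.2, set
$$A=A^\circ+W,\qquad g_k=H_k+\tfrac12\|\cdot\|^2+\iota_{\{\|x\|\le D\}},\qquad g=g_{K+2}.$$
Take $f,B,b$ as in Theorem 5.1(a). Assumption 2.1 holds because $g$ is strongly convex and $f$ is a strongly convex quadratic.

Let $\Omega$ be the event that $\|W\|\le3$ and $\|A\|\ge1$. The matrices $A$ and $W$ agree on the orthogonal complement of the $e_k$. For each fixed $j$, the norm of a $d\times(d-j)$ matrix with independent $\mathcal N(0,1/d)$ entries tends to $2$ in probability [22]. Hence $\mathbb P(\Omega)\to1$. The distribution in Theorem 5.1 is the one just described, conditioned on $\Omega$.

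**Lemma 5.1.** On $\Omega$, the problem belongs to $\mathcal P(\kappa)$ and satisfies $\|A\|R\le\varepsilon/2$. Moreover, $\operatorname{res}(x,w,y)\le\varepsilon$ implies $\|x\|\le3\varepsilon$ and $\langle e_{K+1},x\rangle\ge R_K$.

*Proof.* We have $\|A\|\le L_K+3\le4L_K\le\kappa$. Define
$$F(z)=(\partial g(x)+A^\top y,\ y-Ax),\qquad\mathcal Tz=(x+W^\top y,\ y-Wx).$$
The operator $F$ is $1$-strongly monotone, and $\|\mathcal T\|\le4$. For $\|x\|<D$,
$$\operatorname{res}^\circ(z)=\operatorname{dist}(0,F(z)-\mathcal Tz).$$
The point $z^\circ$ of Lemma 4.3 satisfies $\|z^\circ\|\le4R_K=\varepsilon/(50L_K)$, so $\mathcal Tz^\circ\in F(z^\circ)$.

Since $\|y-Ax\|\le\|y-w\|+\|w-Ax\|$, we have $\operatorname{dist}(0,F(z))\le2\operatorname{res}(x,w,y)$. Strong monotonicity then yields
$$\|z\|\le2\operatorname{res}(x,w,y)+5\|z^\circ\|.$$
At a saddle point this gives $R\le\varepsilon/(10L_K)$, and hence $\|A\|R\le\varepsilon/2$.

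If $\operatorname{res}\le\varepsilon$, the same bound gives $\|z\|\le3\varepsilon<D$. Therefore
$$\operatorname{res}^\circ(z)\le2\varepsilon+4\|z\|\le14\varepsilon<\frac{200\varepsilon}{12}=\frac{\delta_K}{12R_K},$$
and (4.4) applies. ∎

### 5.2 The information in proximal calls and products

A call $(v,\tau)$ is *settled at level $k$* if $\operatorname{prox}_{\tau g_k}(v)$ is settled at level $k$. This property depends only on the call and on levels $1,\dots,k$.

**Lemma 5.2.** If $D$ is sufficiently large in terms of $K$ and $\varepsilon$, the following holds. For every $k\le K$, every choice of levels $1,\dots,k-1$, and every call $(v,\tau)$, there is a type for level $k$ with which the call is settled at level $k$ whenever $|\langle e_k,v\rangle|\le D^{-2}\|v\|$.

*Proof.* The constants in $O(\cdot)$ depend only on $K$ and $\varepsilon$. Suppose that both types fail. Let $x$ be an unsettled answer for the dual type, with direction $e$, and let $x'$ be one for the primal type, with direction $e'$. By (4.2),

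$$a\langle e,x\rangle<\delta,\qquad a'\langle e',x'\rangle>\delta'. \tag{5.2}$$

Put $G=H_{k-1}-\langle s_{k-1},\cdot\rangle$, which is invariant under translations along $e$ and $e'$. The optimality condition for $x$ is
$$\pi x=v/\tau-s,\qquad s=s_{k-1}+(1-\lambda)\sigma-\lambda ae,\qquad\pi=\max\{1+1/\tau,\ \|v/\tau-s\|/D\}.$$
Here $\lambda\in[0,1]$ and $\sigma\in\partial G(x)$, and $\lambda<1$ implies $G(x)\ge c-a\langle e,x\rangle$. If $k=1$, then $\lambda=1$ and $G$ is absent. The corresponding relations hold with primes.

Since $\|s\|,\|s'\|=O(1)$, we have
$$\pi,\pi'\ge1,\qquad|\pi-\pi'|=O(1/D),\qquad\|v\|/\tau\le\min\{\pi,\pi'\}D+O(1).$$
The overlap assumption gives $\langle e,x\rangle=\lambda a/\pi+O(1/D)$, and likewise with primes. From (5.2),
$$(\lambda'-\lambda)/\pi\ge\Delta-O(1/D).$$
Thus $\lambda'-\lambda\ge\Delta/2$ for large $D$. This is already a contradiction if $k=1$.

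If $k\ge2$, then $\lambda<1$, so $G(x)>c-\delta$. Since $x'$ is unsettled, $G(x')<c'-\delta'$. By (5.1), the product $(\lambda'-\lambda)(G(x)-G(x'))$ is bounded below by a positive constant independent of $D$.

Now put $\bar x=x-\lambda ae/\pi$ and $\bar x'=x'-\lambda'a'e'/\pi'$. Then
$$\pi\bar x+(1-\lambda)\sigma=\pi'\bar x'+(1-\lambda')\sigma'.$$
Take the inner product with $\bar x-\bar x'$ and use the subgradient inequalities for $G$:
$$(\lambda'-\lambda)(G(x)-G(x'))\le-\langle\pi\bar x-\pi'\bar x',\bar x-\bar x'\rangle\le-\tfrac12(\pi-\pi')(\|\bar x\|^2-\|\bar x'\|^2).$$
Because $\langle e,x\rangle=O(1)$, we have $\|\bar x\|^2=\|x\|^2+O(1)$, and likewise with primes. Also $(\pi-\pi')(\|x\|^2-\|x'\|^2)\ge0$, since the point with the strictly larger multiplier has norm $D$. The right-hand side is therefore at most $O(1/D)$, a contradiction for large $D$. ∎

We fix such a $D$, independently of $d$. The next lemma is a qualitative finite-rank version of the phenomenon studied in [21]. We prove it in the form needed here.

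**Lemma 5.3.** Fix integers $M,n$ and a diagonal $j\times j$ matrix $\Sigma$. Let $V,\tilde V\subseteq\mathbb R^d$ have codimension at most $n$. Let the columns of $E,\tilde E\in\mathbb R^{d\times j}$ be uniformly distributed orthonormal systems in $V$ and $\tilde V$, independent of each other and of $W$.

Let $X$ be the record of a deterministic procedure that makes at most $M$ adaptive products with $W+\tilde E\Sigma E^\top$. Let $\mathbb Q$ be the law of its record when the matrix is $W$. For every measurable set $\mathcal E$ of records and every measurable choice of a unit vector $u(X)$,

$$\mathbb P\big(X\in\mathcal E,\ \|E^\top u(X)\|\le d^{-1/4}\big)\ge\mathbb Q(\mathcal E)-o(1)\qquad(d\to\infty). \tag{5.3}$$

The error is uniform in the procedure, $\mathcal E$, $u$, $V$ and $\tilde V$. Consequently, $\mathbb P(X\in\mathcal E)=\mathbb Q(\mathcal E)+o(1)$, and the overlap bound in (5.3) holds with probability $1-o(1)$.

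*Proof.* We may assume that there are exactly $M$ queries $u_i$, and that the queries on each side of the matrix are orthonormal. Let $\Pi_i$ project onto the orthogonal complement of the earlier queries on the opposite side. The only new part of the $i$-th answer is its projection $\xi_i$ under $\Pi_i$.

Put $P=\tilde E\Sigma E^\top$. Conditionally on $E,\tilde E$ and the past, the unexplored block of $W$ is still Gaussian. Hence $\xi_i\sim\mathcal N(\mu_i,\Pi_i/d)$, where $\mu_i=\Pi_iPu_i$ or $\Pi_iP^\top u_i$, according to the side. Under $\mathbb Q$ the mean is zero. The likelihood ratio of the record, given $E,\tilde E$, is thus
$$\Lambda=\exp\sum_{i=1}^M\Big(d\langle\mu_i,\xi_i\rangle-\frac d2\|\mu_i\|^2\Big).$$
For a product with the matrix, set $(\alpha_i,\beta_i)=\sqrt d\,(E^\top u_i,\tilde E^\top\xi_i)$. For a product with its transpose, interchange $E$ and $\tilde E$. Then

$$\Lambda\ge\exp\sum_{i=1}^M\Big(\langle\Sigma\alpha_i,\beta_i\rangle-\frac12\|\Sigma\alpha_i\|^2\Big). \tag{5.4}$$

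Call a record *typical* if, for every $i$, we have $|\|\xi_i\|-1|\le d^{-1/4}$ and the projection of $\xi_i$ onto
$$V^\perp+\tilde V^\perp+\operatorname{span}(u_1,\dots,u_i,\xi_1,\dots,\xi_{i-1})$$
has norm at most $d^{-1/4}$. This subspace has bounded dimension and is determined before $\xi_i$ is drawn. Hence typical records have $\mathbb Q$-probability $1-o(1)$, uniformly.

Consider any sequence, with $d\to\infty$, of subspaces, fixed typical records and unit vectors $u$. Only $E$ and $\tilde E$ are now random, with their original uniform laws. Pass to a subsequence along which the pattern of sides is constant and the Gram matrices of the projections of the $u_i,\xi_i$ onto $V$ and onto $\tilde V$ converge.

We can write $E=Y(Y^\top Y)^{-1/2}$, where the columns of $Y$ are independent standard Gaussian vectors in $V$. Then $Y^\top Y/d\to I$ in probability, and the same representation holds for $\tilde E$. Therefore $(\alpha_i,\beta_i)_{i\le M}$ converges in law to a centered Gaussian family. By typicality, each limiting $\beta_i$ is standard Gaussian and independent of $\alpha_1,\dots,\alpha_i,\beta_1,\dots,\beta_{i-1}$.

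Integrating successively over $\beta_M,\dots,\beta_1$ shows that the limit in law of the right-hand side of (5.4) has expectation one. The event $\mathcal G=\{\|E^\top u\|\le d^{-1/4}\}$ has probability tending to one, because $\mathbb E\|E^\top u\|^2\le j/(d-n)$. Fatou's lemma for convergence in law gives
$$\liminf\ \mathbb E_{E,\tilde E}[\Lambda\mathbf 1_{\mathcal G}]\ge1.$$
Since the sequence was arbitrary, this expectation is at least $1-o(1)$ uniformly over typical records. Integrating over $\mathcal E$ with respect to $\mathbb Q$ proves (5.3). The last assertions follow by applying (5.3) to $\mathcal E$, to its complement, and to the set of all records. ∎

### 5.3 Proof of Theorem 5.1

Part (a) follows from Lemmas 5.1 and 2.1. For (b), we may work with the unconditioned distribution, since $\mathbb P(\Omega)\to1$. All error terms below are uniform over methods, so we may also fix the random seed.

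**A modified run.** Answer products truthfully, but answer proximal calls using a counter $k$, initially zero. When a call arrives, raise $k$ by one as long as $k=0$ or the call is not settled at level $k$. If the counter reaches $K+1$, abort. Otherwise return $\operatorname{prox}_{\tau g_k}(v)$ and its $g_k$-value.

For $1\le k\le K+1$, let $X_k$ be the history up to the moment when the counter is raised to $k$, including the pending call. If that never happens, let $X_k$ be the whole history, including the output.

Condition on the directions of levels $1,\dots,k-1$ and on all types. Then $X_k$ depends on the remaining levels only through products. After the known part of $A^\circ$ is subtracted, Lemma 5.3 applies with $E=(e_k,\dots,e_{K+1})$ and $\tilde E=(\tilde e_k,\dots,\tilde e_{K+1})$. The diagonal entries of $\Sigma$ are $L_j$ for dual levels and zero for primal levels, so there are finitely many possible $\Sigma$. The reference law $\mathbb Q$ does not depend on the types of levels $k,\dots,K$.

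**Success requires an abort.** An answer $x$ returned with counter $k$ is part of $X_{k+1}$ and satisfies $\|x\|\le D$. Apply Lemma 5.3 and take a union bound over the levels and the at most $N$ answers. With probability $1-o(1)$, every such answer has
$$|\langle e_j,x\rangle|\le Dd^{-1/4}\qquad(j>k).$$
It follows that
$$h_j(x)-\langle s_k,x\rangle=c_j+o(1)<\sup J_k\qquad(j>k).$$
The margin is uniform because there are finitely many type sequences. As $x$ is settled, $g(x)=g_k(x)$. Since $g\ge g_k$, the point $x$ is also the true proximal answer.

Thus, outside an event of probability $o(1)$, the modified and true runs agree until an abort. If there is no abort, the output $\hat x$ is part of $X_{K+1}$. Lemma 5.3 then gives $|\langle e_{K+1},\hat x\rangle|\le d^{-1/4}\|\hat x\|$, again outside an event of probability $o(1)$. For large $d$, Lemma 5.1 excludes $\operatorname{res}\le\varepsilon$. Hence

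$$\mathbb P(\operatorname{res}\le\varepsilon)\le\mathbb P(\text{abort})+o(1). \tag{5.5}$$

**Each level stops a call with probability about one half.** For $k\le K$, let $Z_k=0$ if the call that raises the counter to $k$ is not settled at level $k$. Let $Z_k=1$ otherwise, including when the counter never reaches $k$.

In an aborted run, each $k$ with $Z_k=1$ accounts for a different call, and the aborting call is a further one. Therefore

$$\text{abort}\quad\Longrightarrow\quad Z_1+\dots+Z_K<N. \tag{5.6}$$

Condition on levels $1,\dots,k-1$, and let $\mathcal E$ prescribe the values of $Z_1,\dots,Z_{k-1}$. This event is determined by $X_k$. Split it into $\mathcal E_{\rm primal}$ and $\mathcal E_{\rm dual}$ according to the type that Lemma 5.2 supplies for the pending call. Choose primal if both types work or if no call is pending.

Suppose that level $k$ has type $\theta$, that $X_k\in\mathcal E_\theta$, and that the pending call, if any, satisfies $|\langle e_k,v\rangle|\le d^{-1/4}\|v\|$. Then $Z_k=1$, provided $d\ge D^8$. The type is a fair coin and $\mathbb Q$ does not depend on it, so Lemma 5.3 gives
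$$\mathbb P(\mathcal E,\ Z_k=1)\ge\tfrac12\mathbb Q(\mathcal E_{\rm primal})+\tfrac12\mathbb Q(\mathcal E_{\rm dual})-o(1)=\tfrac12\mathbb P(\mathcal E)-o(1).$$
By uniformity, the same inequality holds after averaging over the earlier levels.

Along any sequence of methods with $d\to\infty$, every limit law of $(Z_1,\dots,Z_K)$ therefore satisfies $\mathbb P(Z_k=1\mid Z_1,\dots,Z_{k-1})\ge1/2$. Under such a law, $\sum_kZ_k$ stochastically dominates a binomial variable with parameters $K$ and $1/2$. Combining this with (5.5) and (5.6) proves (b). ∎

## 6 An example for the golden ratio proximal ADMM

We now compare the optimal cost with that of Algorithms 1–3 of [1], using the proximal matrix $S=I$ and starting at the origin. For $f=\iota_{\{0\}}$, $B=-I$ and $b=0$, all three have $w_k=0$ and

$$u_k=\alpha x_{k-1}+(1-\alpha)u_{k-1},\quad x_k=\operatorname{prox}_{\tau_{k-1}g}(u_k-\tau_{k-1}A^\top y_{k-1}),\quad y_k=y_{k-1}+\beta\tau_kAx_k,$$

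where $\alpha=1-1/\psi\in(0,1)$ and $\beta>0$. Each of their step-size rules satisfies

$$\tau_k\le(1+\chi_k)\tau_{k-1},\qquad\tau_1\le C_0\|x_1\|/\|Ax_1\|. \tag{6.1}$$

Here the summable sequence $\chi_k\ge0$ and the constant $C_0$ do not depend on $\tau_0$ or on the problem.

**Proposition 6.1.** Fix one of these algorithms and all its parameters except $\tau_0$. There is $c>0$ such that, for all sufficiently large $\kappa$ and every $\tau_0>0$, some problem in $\mathcal P(\kappa)$ with $p=q=m=2$ satisfies
$$\operatorname{res}(x_k,w_k,y_k)\ge c\|A\|R\qquad(1\le k\le c\kappa^{2/3}).$$

*Proof.* Take $A=I$ if $\tau_0\le\kappa^{-1/3}$, and $A=\operatorname{diag}(\kappa,\kappa^{2/3})$ otherwise. Let $g(x)=-\langle A\mathbf 1,x\rangle$, where $\mathbf 1=(1,1)$. The saddle point has $x^\star=0$ and $y^\star=\mathbf 1$, so $R=\sqrt2$. Also $x_1=\tau_0A\mathbf 1$.

Let $a$ be the second diagonal entry of $A$, and put $t_k=a\tau_k$. In the second case, $\|Ax_1\|/\|x_1\|\ge\kappa/\sqrt2$. Thus (6.1) gives $t_1=O(\kappa^{-1/3})$ in both cases. Summability of $(\chi_k)$ bounds the sum of the upward increments of $(t_k)$ by $O(t_1)$, so
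$$\sup_{k\ge1}t_k+\sum_{k\ge1}|t_{k+1}-t_k|=O(\kappa^{-1/3}).$$

From now on, $u_k,x_k,y_k$ denote second coordinates. The vector $\zeta_k=(\sqrt\beta\,u_{k+1},\ \sqrt\alpha\,(y_k-1))$ satisfies
$$\zeta_{k+1}=\begin{pmatrix}1&-\sqrt{\alpha\beta}\,t_k\\ \sqrt{\alpha\beta}\,t_{k+1}&1-\beta t_kt_{k+1}\end{pmatrix}\zeta_k.$$
The identity plus a skew matrix does not decrease norms. Hence
$$\|\zeta_{k+1}\|\ge\big(1-\sqrt{\alpha\beta}\,|t_{k+1}-t_k|-\beta t_kt_{k+1}\big)\|\zeta_k\|.$$
For small $c$ and large $\kappa$, this gives $\|\zeta_k\|\ge\|\zeta_1\|/2$ whenever $k\le c\kappa^{2/3}$.

In the first case, $y_1=\beta\tau_0\tau_1=o(1)$. In the second, $au_2=\alpha\tau_0a^2\ge\alpha\kappa$. In both cases, $a\|\zeta_1\|$ is at least a constant multiple of $\|A\|$.

Finally, $u_2=\alpha x_1$, and for $k\ge2$,
$$|x_k-u_{k+1}|=(1-\alpha)t_{k-1}|y_{k-1}-1|=O(\kappa^{-1/3})\|\zeta_k\|.$$
The residual is at least $a\|(x_k,y_k-1)\|$, which is therefore at least a constant multiple of $a\|\zeta_k\|$. Decreasing $c$ if necessary completes the proof. ∎

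## 7 Conclusion

For the KKT residual, the polynomial cost of a poorly scaled initial step in [1] can be reduced to an additive doubly logarithmic term. In the dimension-free oracle model it cannot be reduced further, even with randomization and a prescribed tolerance. For deterministic methods and the relative residual, Theorem 4.1 gives the whole optimal convergence curve up to absolute constants. The constants in the lower bounds have not been optimized, and Theorem 5.1 is asymptotic in the dimension.

The following questions remain open.

- With a prescribed tolerance, the number of proximal calls in Corollary 5.1 lies between about $\frac12\log_5\log\kappa$ and $\log_3\log\kappa$. The leading constant is not determined.
- Theorem 5.1 gives no explicit bound on $d$. A quantitative version would describe the trade-off between proximal calls and the $O(\log d)$ products that suffice to estimate $\|A\|$.
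- Our lower bounds use nonsmooth functions $g$. We do not know the price of norm independence when both objectives are quadratic.
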